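# Rewards Before Utilities: A Short Proof of the Markov Reward Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov Reward Theorem of Bowling, Martin, Abel and Dabney identifies the preferences that can be expressed by expected cumulative reward. We prove it directly from its five axioms, without the von Neumann–Morgenstern theorem or any other representation theorem. The proof measures the rewards of single transitions and then defines utility to be the return. It also shows that completeness and continuity need only be assumed for histories of length at most one.

## 1. Introduction

The *reward hypothesis* holds that any goal can be understood as the maximization of an expected sum of scalar rewards (Sutton, 2004). Bowling et al. (2023) make this precise by modeling a goal as a preference over random histories. Their Markov Reward Theorem says that a preference is expressed by a Markov reward and a transition-dependent discount exactly when it obeys five axioms.

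Their proof runs from utility to reward. The von Neumann–Morgenstern (vNM) theorem supplies a utility on all distributions over histories, and the fifth axiom extracts a reward from it. The second step is brief, and nearly all the work lies in the first. It must handle infinitely many histories, among which there may be no best or worst.

We run the argument from reward to utility. Preferences can be added and rearranged like linear inequalities. In this arithmetic, continuity makes every transition a multiple of one fixed unit, and the multiple is its reward. The fifth axiom then makes every history a multiple of the same unit, and the multiple is its return. Taking expected return as the *definition* of utility settles three of the theorem's four conditions, and the remaining one takes a line. The whole proof, including the converse and uniqueness, uses one elementary lemma and no outside result.

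## 2. Preferences over Histories

Let $\mathcal T$ be a countable set of transitions, such as observation–action pairs. Let $\mathcal H$ be the set of finite sequences of transitions, including the empty history $\varepsilon$. A *lottery* is a finitely supported distribution on $\mathcal H$, and $\Delta(\mathcal H)$ is the set of lotteries. We regard a transition as a history of length one, and a history as a point mass. Prepending $t$ to a history $h$ gives $t\cdot h$, and prepending it to a draw from $A$ gives the lottery $t\cdot A$.

A preference is a binary relation $\succsim$ on $\Delta(\mathcal H)$. We write $A\sim B$ when both $A\succsim B$ and $B\succsim A$.

## 3. Rationality and Temporal Axioms

The axioms are those of Bowling et al. (2023). Each is required for all lotteries $A,B,C$.

**Axiom 1 (Completeness).** *At least one of $A\succsim B$ and $B\succsim A$ holds.*

**Axiom 2 (Transitivity).** *$A\succsim B$ and $B\succsim C$ imply $A\succsim C$.*

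These two let us put finitely many lotteries in order.

**Axiom 3 (Independence).** *For $p\in(0,1)$,*
$$A\succsim B\iff pA+(1-p)C\succsim pB+(1-p)C .$$

Read from left to right, this lets us substitute inside a mixture. Read from right to left, it lets us cancel a common part.

**Axiom 4 (Continuity).** *If $A\succsim B\succsim C$, then $B\sim pA+(1-p)C$ for some $p\in[0,1]$.*

This will give a linear relation among three lotteries. The last axiom refers to a discount function $\gamma:\mathcal T\to[0,1]$.

**Axiom 5 (Temporal $\gamma$-Indifference).** *For $t\in\mathcal T$,*
$$\tfrac{1}{1+\gamma(t)}(t\cdot A)+\tfrac{\gamma(t)}{1+\gamma(t)}B\ \sim\ \tfrac{1}{1+\gamma(t)}(t\cdot B)+\tfrac{\gamma(t)}{1+\gamma(t)}A .$$

It says that a delay by $t$ scales the advantage of $A$ over $B$ by $\gamma(t)$.

## 4. From Rewards to Utility

Let $V$ be the real vector space with the nonempty histories as a basis. Identify a lottery $A$ with the vector $\sum_{h\ne\varepsilon}A(h)\,h$, so that **the empty history is the zero vector**. Distinct lotteries give distinct vectors, because probabilities sum to one, and mixtures become convex combinations. Define
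$$K=\Big\{\sum_{i=1}^n\lambda_i(A_i-B_i)\ :\ n\ge1,\ \lambda_i>0,\ A_i\succsim B_i\Big\}.$$

**Lemma 4.1 (Cancellation).** *Under Axioms 2 and 3, lotteries satisfy $A\succsim B$ if and only if $A-B\in K$.*

The set $K$ is closed under addition and positive scaling, and it contains $0$ provided $\varepsilon\succsim\varepsilon$. So $K\cap(-K)$ is a subspace. Write $x\equiv y$ when $x-y$ lies in this subspace. Such congruences can be added, scaled and rearranged like equations, and congruent vectors lie either both in $K$ or both outside it. By the lemma, $\equiv$ agrees with $\sim$ on lotteries.

Now take $A=h$ and $B=\varepsilon$ in Axiom 5 and clear the denominator. The result is
$$t\cdot h\ \equiv\ t+\gamma(t)\,h. \tag{1}$$
This is the recursion for the return, obtained before any utility has been introduced.

**Example 1.** Let $\gamma=1$ and suppose that $\varepsilon\sim\frac13s+\frac23t$ for two transitions $s,t$. Then $s+2t\equiv0$. By (1), $s\cdot t\cdot t\equiv s+2t\equiv 0$, so this three-step history is indifferent to $\varepsilon$. A judgment about single steps has determined one about a longer history.

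The theorem follows from doing this for every history. The proofs appear in Appendix A.

**Theorem 4.2 (Markov Reward Theorem; Bowling et al., 2023).** *Fix $\gamma:\mathcal T\to[0,1]$. A preference satisfies Axioms 1–5 with this $\gamma$ if and only if there are $u:\Delta(\mathcal H)\to\mathbb R$ and $r:\mathcal T\to\mathbb R$ such that, for all transitions $t$, histories $h$ and lotteries $A,B$:*

1. $u(\varepsilon)=0$;
2. $u(t\cdot h)=r(t)+\gamma(t)u(h)$;
3. $A\succsim B\iff u(A)\ge u(B)$;
4. $u(A)=\sum_hA(h)u(h)$.

*If $(u',r',\gamma')$ also satisfies conditions 1–4 for this preference, then $u'=cu$ and $r'=cr$ for some $c>0$. Moreover $\gamma'=\gamma$, unless all lotteries are indifferent.*

Thus the discounts that represent the preference are exactly those for which Axiom 5 holds. If all lotteries are indifferent, then $r=0$ and every discount qualifies.

The proof uses only a few instances of three of the axioms, which gives more at no cost.

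**Corollary 4.3 (One-Step Axioms).** *Theorem 4.2 remains true if Axioms 1 and 4 are assumed only for $A,B,C\in\mathcal T\cup\{\varepsilon\}$, and Axiom 5 only for $A\in\mathcal H$ and $B=\varepsilon$.*

When $\mathcal T$ is finite, Completeness and Continuity therefore reduce to finitely many conditions.

## 5. History and Related Work

### 5.1. Sequential Utility Theory

Pitis (2019) gave an axiomatic basis for variable discounts of the kind studied by White (2017). Shakerinava and Ravanbakhsh (2022) derived the recursion in condition 2 from a memorylessness axiom, and also considered the completion of partly specified preferences. Like Bowling et al. (2023), they start from the vNM theorem. The lexicographic version of Shakerinava et al. (2025) starts from the theorem of Hausner (1954). Every written proof of Theorem 4.2 or its variants that we know begins with such a representation theorem. We have not examined the Lean formalization that accompanies Bowling et al.

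We keep two things from Bowling et al.: the choice $B=\varepsilon$ in Axiom 5, and the calculation that verifies Axiom 5 in the converse. Their reward-design algorithm also queries only short histories, though it presupposes the full axioms.

If the vNM theorem is granted, their deduction is already only a few lines long. Our simplification concerns the complete argument from the axioms. That is the appropriate comparison, because Theorem 4.2 contains the vNM existence theorem for countably many outcomes. To see this, take a preference satisfying Axioms 1–4 on lotteries over a nonempty set $\mathcal T$. Extend it to $\Delta(\mathcal H)$ by treating each history as its first transition, and $\varepsilon$ as some fixed transition. Axioms 1–5 then hold with $\gamma=0$, and $r$ is a vNM utility.

### 5.2. Proofs of Expected Utility

The classical proofs for infinite outcome sets go through several stages (von Neumann and Morgenstern, 1953; Herstein and Milnor, 1953; Fishburn, 1970). They show that mixtures of a better and a worse lottery improve with the weight on the better one, and that break-even weights are unique. They use these weights as a utility on a preference interval and prove that it is linear. Finally, they pass to larger intervals and check that the scales agree.

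Here Lemma 4.1 does the work of the monotonicity and substitution arguments, and the other stages disappear. Any break-even weight will do. Linearity holds by definition. There are no intervals to reconcile, since a reward may be any real multiple of the unit. No lottery over longer histories is ever calibrated, which is why Corollary 4.3 follows.

Lemma 4.1 itself is classical. Describing preferences by a cone goes back to Hausner (1954) and Aumann (1962), and versions of the lemma appear in Shapley and Baucells (1998), Dubra et al. (2004) and McCarthy et al. (2021). That continuity confines utilities to a line is also familiar from Hausner's work. Our contribution is to apply continuity to single transitions only, and to let the congruence (1) replace the construction of a utility on histories.

## 6. Conclusion

The Markov Reward Theorem can be proved without first developing expected utility theory. Transitivity and Independence permit linear arithmetic with preferences. Completeness and Continuity assign a reward to each transition. Temporal $\gamma$-Indifference sums those rewards along a history.

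## Appendix A. Proof of the Main Theorem

**Proof of Theorem 4.2.** Assume Axioms 1–5.

*Rewards.* We first find a vector $e$ and numbers $r(t)$ with
$$t\equiv r(t)\,e\qquad\text{for all }t\in\mathcal T. \tag{2}$$
If every transition is indifferent to $\varepsilon$, take $e=0$ and $r=0$. Otherwise fix a transition $s\not\sim\varepsilon$. By Completeness and Lemma 4.1, exactly one of $s$ and $-s$ lies in $K$. Call it $e$, so that
$$\lambda e\in K\iff\lambda\ge0. \tag{3}$$
Given $t$, put $\varepsilon,s,t$ in order of preference. By Continuity the middle one is indifferent to a mixture of the other two. So for some $p\in[0,1]$,
$$t\equiv ps,\qquad\text{or}\qquad s\equiv pt,\qquad\text{or}\qquad 0\equiv pt+(1-p)s .$$
In the last two cases $p\ne0$, because $s\not\equiv0$. In every case we can therefore solve for $t$ as a multiple of $s=\pm e$, which gives (2).

*Returns.* Define $u$ by conditions 1, 2 and 4. By (1), (2) and induction on length, $h\equiv u(h)e$ for every history $h$. Averaging gives
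$$A\equiv u(A)\,e\qquad\text{for all }A\in\Delta(\mathcal H). \tag{4}$$
Lemma 4.1 and (4) now yield condition 3:
$$A\succsim B\iff A-B\in K\iff\big(u(A)-u(B)\big)e\in K\iff u(A)\ge u(B).$$
The last equivalence is (3) when $e\neq0$. When $e=0$ we have $u=0$, and both of its sides are true.

*Converse.* Assume conditions 1–4. Since $u$ represents $\succsim$ and preserves mixtures, Axioms 1–4 are inherited from the order on $\mathbb R$. Averaging condition 2 gives $u(t\cdot A)=r(t)+\gamma(t)u(A)$. So both sides of Axiom 5 have utility
$$\frac{r(t)+\gamma(t)\big(u(A)+u(B)\big)}{1+\gamma(t)},$$
and they are indifferent.

*Uniqueness.* It suffices to compare $(u',r',\gamma')$ with the triple constructed above. By conditions 1 and 4, $u'$ extends to a linear function on $V$. By condition 3 it is nonnegative on $K$, so it takes equal values on congruent vectors. Applying it to (4) gives $u'=u'(e)\,u$.

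If $e=0$, all lotteries are indifferent and $u'=u=0$, so take $c=1$. Otherwise take $c=u'(e)$, which is positive because $e\in K$ and $u'(s)\ne0$. In both cases $r'(t)=u'(t)=cu(t)=cr(t)$. In the second case, also
$$\gamma'(t)=\frac{u'(t\cdot s)-u'(t)}{u'(s)}=\frac{u(t\cdot s)-u(t)}{u(s)}=\gamma(t).\qquad\blacksquare$$

**Proof of Lemma 4.1.** If $A\succsim B$, then $A-B\in K$ by definition. Conversely, let $A-B=\sum_{i=1}^n\lambda_i(A_i-B_i)$ as in the definition of $K$. Put $p=1/(1+\sum_i\lambda_i)$ and $p_i=p\lambda_i$. These weights lie in $(0,1)$ and sum to one, and
$$pA+\sum_ip_iB_i\ =\ pB+\sum_ip_iA_i\ \succsim\ pB+\sum_ip_iB_i .$$
The equality rearranges the hypothesis. The preference comes from replacing each $A_i$ by $B_i$ in turn, using Independence and Transitivity. Independence then cancels the common part $\sum_ip_iB_i$ from the two ends, leaving $A\succsim B$. $\blacksquare$

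**Proof of Corollary 4.3.** The construction of $r$ and $u$ used Axioms 1 and 4 only on $\varepsilon$, $s$ and $t$, including the instance $\varepsilon\succsim\varepsilon$. It used Axiom 5 only through (1). The restricted axioms therefore give conditions 1–4, and the converse recovers the unrestricted axioms. $\blacksquare$
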